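# An efficient approximation scheme for the Time-bomb Multiple Knapsack Problem with replication

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 0–1 Time-Bomb Knapsack Problem of Monaci, Pike-Burke and Santini, items explode independently and one explosion destroys the whole knapsack. We study the version with any number of knapsacks of arbitrary capacities, in which each item may be replicated up to a given number of times. The copies of an item explode together, and its profit is earned once if some knapsack containing it survives. Replication correlates the knapsacks, and even evaluating a solution is #P-hard. We give a deterministic algorithm that finds a feasible solution with at least $1-\varepsilon$ times the optimal expected profit, in time $\varphi(\varepsilon)$ times a fixed polynomial. No fully polynomial scheme exists unless $\mathcal P=\mathcal{NP}$. As a special case, we obtain approximation schemes for non-adaptive welfare-maximising pooled testing, with or without overlapping pools, where only constant-factor guarantees were known for an arbitrary number of tests. When knapsacks have fixed charges, we obtain for every fixed $\varepsilon$ a polynomial-time algorithm that loses only an $\varepsilon$ fraction of the optimal solution's expected revenue. The main tool is a shuffle that respects the capacities and removes almost all the loss caused by correlation.

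*Keywords:* multiple knapsack problem, stochastic optimisation, approximation schemes, pooled testing

## 1. Introduction

The Multiple Knapsack Problem (MKP) asks for a most profitable way of packing items, each with a weight and a profit, into several knapsacks of given capacities. Chekuri and Khanna [3] gave a polynomial-time approximation scheme (PTAS). Jansen [12] gave an *efficient* one (EPTAS), whose running time is a function of the accuracy times a fixed polynomial. Unless $\mathcal P=\mathcal{NP}$, there is no fully polynomial scheme (FPTAS), even for two knapsacks [3].

Monaci, Pike-Burke and Santini [15] introduced *time-bomb* items, which may explode and destroy everything packed with them, and developed exact algorithms for one knapsack. Their applications, hazardous freight and vulnerable software in data centres, involve many vehicles or containers. They therefore proposed the time-bomb versions of the MKP and of the fixed-charge problem as future work.

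In this paper we determine the approximability of the **Time-Bomb Multiple Knapsack Problem** (TB-MKP), in a more general form that allows *replication*. In a data centre, an application can be protected from its neighbours by running it in several containers. If its own vulnerability is exploited, however, all those containers are lost. Each copy thus protects one item and endangers others.

The same problem arises in pooled testing [6]. Here items are people, knapsacks are tests, and an explosion is an infection. A person is cleared when at least one pool containing their sample tests negative, and replication corresponds to overlapping pools.

With replication, the objective is no longer a sum over knapsacks: it depends on how the knapsacks intersect. We show that these intersections need to be tracked only for a constant number of the largest knapsacks. All other knapsacks can be optimised as if they failed independently. Harris' inequality shows that this assumption is optimistic, and a shuffle of the contents then recovers almost all the profit that it promises.

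Section 2 defines the problem, states the main theorem and reviews related work. Section 3 gives an upper bound and shows that structured near-optimal solutions exist. Section 4 presents the approximation scheme, and Section 5 derives its consequences.

Our contributions are as follows.

- We give a deterministic EPTAS for the TB-MKP, with arbitrary capacities, explosion probabilities and limits on the number of copies (Theorem 2.1). To our knowledge, no PTAS was known even without replication.
- We deduce an EPTAS for non-adaptive welfare-maximising pooled testing with independent infections and exact tests, for both overlapping and disjoint pools (Corollary 5.1).
- With fixed charges, we approximate the optimal net profit to within an $\varepsilon$ fraction of the optimal solution's expected revenue, in polynomial time for fixed $\varepsilon$. A multiplicative guarantee would imply $\mathcal P=\mathcal{NP}$ (Theorem 5.2).
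- For identical knapsacks, we prove that the upper bound obtained by ignoring correlation becomes tight as the number of knapsacks grows, uniformly over all item data (Theorem 5.3).

## 2. Problem definition

An instance has $m$ knapsacks with capacities $c_1\ge\dots\ge c_m$, and $n$ items. Item $j$ has an integer weight $1\le w_j\le c_1$, a rational profit $p_j>0$, and a copy limit $b_j\in\{1,\dots,m\}$. It also has a rational probability $\pi_j\in(0,1]$ of being *safe*, that is, of not exploding. Different items explode independently.

A *solution* is a list $S=(S_1,\dots,S_m)$ of item sets such that $\sum_{j\in S_i}w_j\le c_i$ for every $i$, and every item $j$ lies in at most $b_j$ sets. A knapsack *survives* if all its items are safe. An item is *saved* if it lies in a surviving knapsack. We maximise

$$z(S)=\sum_{j=1}^n p_j\,\mathbb P[j\text{ is saved}], \tag{1}$$

and denote the optimal value by $z^*$. If all $b_j=1$, then

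$$z(S)=\sum_{i=1}^m\Big(\sum_{j\in S_i}p_j\Big)\prod_{j\in S_i}\pi_j ,$$

and $m=1$ gives the problem of [15]. Our main result is the following.

**Theorem 2.1.** *There is a deterministic algorithm that, given a TB-MKP instance and $\varepsilon>0$, returns a solution $S$ with $z(S)\ge(1-\varepsilon)z^*$. Its running time is $\varphi(\varepsilon)$ times a fixed polynomial in the input length, for a computable function $\varphi$.*

If all $\pi_j=1$, copies are useless and the problem is the MKP. Hence Theorem 2.1 cannot be improved to an FPTAS unless $\mathcal P=\mathcal{NP}$.

### 2.1. Related problems

For one knapsack, Monaci et al. [15] give branch-and-bound and pseudo-polynomial algorithms, and Montemanni and Smith [16] give model-based algorithms. Goldberg and Rudolf [9] prove $\mathcal{NP}$-hardness and give an FPTAS for one knapsack without a capacity. Nithyanand et al. [17] partition explosive objects among $m$ uncapacitated handlers. They obtain an FPTAS for constant $m$, and a ratio of order $1/m$ in general.

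The closest work is that of Finster et al. [6] on pooled testing, which is the case of unit weights and equal capacities. For pools of size at least three, they show that evaluating an overlapping solution is #P-hard. They also rule out an FPTAS, with or without overlap, unless $\mathcal P=\mathcal{NP}$. Their greedy algorithm obtains a fraction $1/(e+1)$ of the overlapping optimum, given an exact single-test routine. A fully polynomial variant obtains nearly $1/5$ of the disjoint optimum. Lock et al. [14] study adaptive testing, and also use Harris' inequality. For disjoint assignments, the general configuration rounding of Fleischer et al. [7] loses a factor $1-1/e$.

Several of our tools are known:

- Grouping knapsacks into blocks is standard for the MKP [3, 4, 12].
- Solving a configuration program by approximate separation goes back to Karmarkar and Karp [13].
- Our rounding combines iterated relaxation in the style of Beck and Fiala [2] with the fractional grouping of Fairstein et al. [4], a variant of linear grouping [5].
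- Packing with one exact dimension and other relaxed ones appears in Bansal et al. [1].
- Lemma 4.6 is a known Fourier estimate; see Galicza and Pete [8].

The new part is the treatment of the objective (1), in Sections 3.2, 4.1 and 4.4.

## 3. Upper bound and structured solutions

From now on, $1/\varepsilon\ge25$ is an integer, and a *constant* is a number computable from $\varepsilon$ alone. We prove the ratio $1-20\varepsilon$, which gives Theorem 2.1 after rescaling.

The *hazard* of item $j$ is $h_j=-\ln\pi_j$. We write $w(C)$ and $h(C)$ for the total weight and hazard of a set $C$, so $C$ survives with probability $e^{-h(C)}$. We also write

$$v_j=p_j\pi_j,\qquad r_j(S)=\mathbb P[j\text{ is saved}\mid j\text{ is safe}],\qquad z(S)=\sum_j v_jr_j(S).$$

In computations, hazards are replaced by rational upper estimates with exponentially small error. Exponentials then occur only in objective values, where polynomially many digits suffice. We ignore these errors.

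For $\alpha,\beta\in[0,1]$, let $\alpha\oplus\beta=1-(1-\alpha)(1-\beta)$. We use three elementary facts.

**(F1)** Suppose that each knapsack is emptied with probability at most $\varepsilon$, independently of the explosions. Then the expected remaining value is at least $(1-\varepsilon)z(S)$. Indeed, once the explosions are fixed, each saved item has a surviving knapsack, which is spared with probability at least $1-\varepsilon$.

**(F2)** Raising hazards by a total of $\Delta$ multiplies the probability that at least one of some given knapsacks survives by a factor in $[e^{-\Delta},1]$. The increase can be modelled by additional independent explosions, and with probability $e^{-\Delta}$ none occurs.

**(F3)** For $\lambda\in[0,1]$, we have $\bigoplus_t(\lambda\alpha_t)\ge\lambda\bigoplus_t\alpha_t$. To see this, take independent events of probabilities $\alpha_t$ and retain each independently with probability $\lambda$.

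### 3.1. Independence upper bound

Harris' inequality [11] states that increasing events $E_1,\dots,E_k$ of independent Bernoulli variables satisfy $\mathbb P[\bigcap_t E_t]\ge\prod_t\mathbb P[E_t]$. It gives the following bound.

**Theorem 3.1.** *Every solution satisfies*

$$z(S)\le\bar z(S):=\sum_j v_j\bigoplus_{i:\,j\in S_i}\frac{e^{-h(S_i)}}{\pi_j}. \tag{2}$$

*Proof.* Condition on $j$ being safe. A knapsack $i$ containing $j$ is then destroyed with probability $1-e^{-h(S_i)}/\pi_j$. These events are increasing in the set of exploding items, so Harris' inequality applies. □

**Observation.** For a given solution, this bound can be far from the truth. Take $n$ items of hazard $1/n$ and place all of them in each of $m$ knapsacks. For large $n$ and $m$, each item is saved with probability close to $1/e$, while (2) credits it with a probability close to $1$. Maximising $\bar z$ is therefore not enough.

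### 3.2. Bounding the hazard of a knapsack

A *$\delta$-piece* is a set that either consists of one item or has hazard at most $\delta$.

**Lemma 3.2.** *A set of hazard $H$ can be partitioned into at most $2H/\delta+1$ $\delta$-pieces.*

*Proof.* Start from singletons, and merge two parts whenever their total hazard is at most $\delta$. At the end, at most one part has hazard at most $\delta/2$. □

Fix a positive integer constant $L$ such that

$$\frac{\varepsilon}{2H/\varepsilon+1}\ge\varepsilon^{-2}e^{-H/2}\qquad\text{for all }H\ge L. \tag{3}$$

An item is *volatile* if $h_j>L$, and *regular* otherwise. A solution is *tame* if every knapsack either has hazard at most $L$ or holds a single volatile item.

Knapsacks of large hazard cannot simply be discarded, because an item may owe its survival to very many of them. Instead, we thin them at random.

**Lemma 3.3.** *For every solution $S$ there is a tame solution $S'$ with $z(S')\ge(1-\varepsilon)^2z(S)$. The same statement holds for $\bar z$.*

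*Proof.* Call knapsack $i$ *bad* if $h(S_i)>L$. In each bad knapsack, choose an item $d_i$ of largest hazard, and cut $S_i\setminus\{d_i\}$ into $\varepsilon$-pieces by Lemma 3.2. With probability $1-\varepsilon$ keep only $d_i$, and otherwise keep only a uniformly random piece. If there are no pieces, keep $d_i$. Make these choices independently. The resulting solution $S'$ is tame.

Fix an item $j$. If $j=d_i$ for some $i$, then $\mathbb E\,r_j(S')\ge1-\varepsilon$.

Otherwise, let $\alpha$ be the probability that $j$ is saved by a knapsack that is not bad, given that $j$ is safe. Let

$$X=\varepsilon^{-2}\sum_{i\text{ bad}:\ j\in S_i}e^{-h(S_i)/2}.$$

In each of these bad knapsacks $h_j\le h(S_i)/2$, so $r_j(S)\le\alpha+\varepsilon^2X$. By (3), item $j$ is kept in some bad knapsack with probability at least $1-e^{-X}\ge X/(1+X)$. That knapsack then survives with conditional probability at least $1-\varepsilon$. Hence

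$$\mathbb E\,r_j(S')\ge(1-\varepsilon)\Big[\alpha+(1-\alpha)\frac X{1+X}\Big].$$

If $1-\alpha\le\varepsilon$ or $1/(1+X)\le\varepsilon$, the square bracket is at least $1-\varepsilon$. Otherwise it is at least $\alpha+\varepsilon^2X$. In all cases $\mathbb E\,r_j(S')\ge(1-\varepsilon)^2r_j(S)$, and summing over the items proves the claim.

For $\bar z$, use the same argument with $\alpha$ equal to the $\oplus$-sum in (2) over the knapsacks that are not bad. □

### 3.3. Special knapsacks and blocks

Let $N$ be a large integer constant, fixed in Section 4.5, and let $M=N/\varepsilon$. The first $\min\{m,M\}$ knapsacks are *special*.

Set $m_0=M$ and $m_k=m_{k-1}+\lfloor\varepsilon m_{k-1}\rfloor$. For each $k\ge1$ with $m_k\le m$, *block* $k$ consists of knapsacks $m_{k-1}+1,\dots,m_k$. It has $N_k\ge N$ knapsacks, and we reduce all their capacities to $c_{m_k}$. Any remaining knapsacks are discarded. There are $O(\varepsilon^{-1}\log m)$ blocks.

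**Lemma 3.4.** *After these changes, there is a tame solution of value at least $(1-3\varepsilon)z^*$.*

*Proof.* Apply Lemma 3.3 to an optimal solution. Then empty the knapsacks in a random residue class modulo $1/\varepsilon$. By (F1), some choice loses at most an $\varepsilon$ fraction of the value.

Close the gaps by moving the remaining contents to smaller indices, in order. The contents of knapsack $i$ move to an index $i'\le i-\lfloor\varepsilon i\rfloor$. If $i'$ is special, they fit. Otherwise $m_{k-1}<i'\le m_k$ for some $k$, and $m_k\le i'+\lfloor\varepsilon i\rfloor\le i$. Thus block $k$ exists and has capacity at least $c_i$. □

### 3.4. Rounding the data

We have $\max_jv_j\le z^*\le n\max_jv_j$. By trying $O(\log n)$ values, we may therefore assume that we know $Z$ with $Z\le z^*<2Z$. Define

$$Q=M+2^M,\qquad\gamma=\varepsilon/Q,\qquad V=\lceil2e^L/\gamma\rceil.$$

An item is *valuable* if $v_j>\gamma Z$, and *cheap* otherwise. Keeping the designations of all items fixed, we make two changes.

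1. Round the hazard of each regular item up to a multiple of $\varepsilon/V$ if it is valuable, and of $\varepsilon/n$ if it is cheap.
2. Divide the profit of each valuable item by a factor in $[1,1+\varepsilon]$, so that its new $v_j/Z$ is an integer power of $1+\varepsilon$.

No solution gains value, so it suffices to find a good solution of the rounded instance. The symbol $z^*$ still denotes the original optimum.

**Lemma 3.5.** *The rounded instance has a solution $S^\circ$ of value at least $(1-7\varepsilon)z^*$ with the following properties.*

- *Each knapsack holds either regular items of total hazard at most $L+1$, or a single volatile item.*
- *Each volatile item is packed at most once, and those in special knapsacks are valuable.*
- *At most $V$ valuable items are packed.*

*Proof.* Start from Lemma 3.4. Remove redundant copies of volatile items, at no loss. Remove cheap volatile items from special knapsacks, at a loss of at most $M\gamma Z\le\varepsilon z^*$.

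Before rounding, every packed item has $r_j\ge e^{-L}$, so at most $V$ valuable items are packed. Rounding therefore raises the hazards of packed items by at most $2\varepsilon$ in total. By (F2), the two changes preserve a fraction $e^{-2\varepsilon}/(1+\varepsilon)\ge1-3\varepsilon$ of the value. □

## 4. Approximation scheme

The scheme first solves a linear program that tracks the intersections of special knapsacks and treats all other knapsacks as independent. It then rounds the solution into bins, shuffles the bins, and assigns the best ones to knapsacks. Throughout this section, the data are those of the rounded instance.

### 4.1. A linear model

Let $K=\lceil e^{L+1}\ln(1/\varepsilon)\rceil$.

**Groups.** Each block has $\Gamma=K(L+1)/\varepsilon$ *regular groups*, one for each *level* in $\{\varepsilon,2\varepsilon,\dots,L+1\}$ and each *colour* in $\mathbb Z_K$. It also has one *volatile group*. A group $g$ has the capacity $c_g$ of its block.

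A *configuration* of a regular group $g$ of level $H_g$ is a set $C$ of regular items with $w(C)\le c_g$ and $h(C)\le H_g$. A configuration of a volatile group is a single volatile item that fits. The colours allow different copies of an item to use different groups.

**Candidates.** Two valuable items are in the same *class* if they agree on $v_j$ and on $\min\{b_j,M+K\}$, and are either both volatile or both regular with equal hazard. The number of classes is constant. In each class we keep the $V$ lightest items, or all items if there are fewer, and call them *candidates*. The other valuable items are deleted.

**Guesses.** A *guess* has three parts.

1. An assignment of some volatile candidates to distinct special knapsacks in which they fit. These items and knapsacks are set aside. Let $z_0$ be the sum of their values $v_j$, and let $I$ be the set of remaining special knapsacks.
2. A set $A_j\subseteq I$ for each regular candidate $j$.
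3. For each nonempty $A\subseteq I$, a multiple $\Theta_A$ of $\varepsilon2^{-M}$ in $[0,L+1]$. It bounds the total hazard of the items whose set of special knapsacks is exactly $A$.

The number of guesses is constant. Given a guess, let each nonempty $B\subseteq I$ *fail* independently with probability $1-e^{-\Theta_B}$. Define $F(A)$ as the probability that some $i\in A$ lies in no failed set. Thus $F(\emptyset)=0$, and $F(A)\le e^{-\Theta_A}$ for nonempty $A$.

**Options.** An *option* of a regular item $j$ is a pair $o=(A,G)$, where $A\subseteq I$ and $G$ is a set of at most $K$ regular groups. We require that:

- $|A|+|G|\le b_j$;
- $\{j\}$ is a configuration of every group in $G$;
- $h_j\le\Theta_A$ if $A\ne\emptyset$;
- $A=A_j$ if $j$ is a candidate.

The value of this option is

$$v_{jo}=v_j\Big(\frac{F(A)}{\pi_j}\oplus\bigoplus_{g\in G}\frac{e^{-H_g}}{\pi_j}\Big). \tag{4}$$

The requirements ensure that every fraction in (4) lies in $[0,1]$.

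A volatile item has the option $(\emptyset,\emptyset)$, of value $0$. It also has an option $(\emptyset,\{g\})$, of value $v_j$, for each volatile group $g$ in which it fits.

Since $(\ln m)^K\le K!\,m$, each item has at most a constant times $m$ options.

Write $o=(A(o),G(o))$. The model $\mathrm{LP}(\theta)$ has variables $x_{jo}\ge0$ for options and $y_{gC}\ge0$ for configurations:

$$\max\quad z_0+\sum_{j,o}v_{jo}x_{jo} \tag{5}$$

$$\text{s.t.}\quad\sum_ox_{jo}=1\qquad\text{for every item }j \tag{6}$$

$$\sum_j\sum_{o:\,i\in A(o)}w_jx_{jo}\le c_i\qquad i\in I \tag{7}$$

$$\sum_j\sum_{o:\,A(o)=A}h_jx_{jo}\le\Theta_A\qquad\emptyset\ne A\subseteq I \tag{8}$$

$$\sum_{o:\,g\in G(o)}x_{jo}\le\sum_{C\ni j}y_{gC}\qquad\text{for all }j,g \tag{9}$$

$$\sum_{g\text{ of block }k}\ \sum_Cy_{gC}\le\theta N_k\qquad\text{for every block }k. \tag{10}$$

**Theorem 4.1.** *For some guess, $\mathrm{LP}(1)$ has value at least $(1-8\varepsilon)z^*$.*

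*Proof.* Consider the solution $S^\circ$ of Lemma 3.5. Let $I$ consist of its special knapsacks without volatile items. For a regular item $j$, let $A(j)$ be the set of special knapsacks containing it. Obtain $\Theta_A$ by rounding up the total hazard of $\{j:A(j)=A\}$.

These item sets are disjoint, and rounding adds at most $\varepsilon$ to their hazards in total. By (F2),

$$F(A)\ge e^{-\varepsilon}\,\mathbb P[\text{some knapsack in }A\text{ survives}].$$

To each non-special knapsack $i$ holding regular items, assign the smallest level $H_i\ge h(S_i^\circ)$.

Fix a regular item $j$ and condition on it being safe. Apply Harris' inequality to the event that all knapsacks in $A(j)$ are destroyed, together with the events that its non-special knapsacks are destroyed. By (F3),

$$\frac{F(A(j))}{\pi_j}\oplus\bigoplus_{i\text{ non-special}:\ j\in S_i^\circ}\frac{e^{-H_i}}{\pi_j}\ \ge\ (1-\varepsilon)\,r_j(S^\circ). \tag{11}$$

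If $j$ has more than $K$ non-special copies, keep only $K$ of them, without changing any level. The left side of (11) is then at least $1-(1-e^{-L-1})^K\ge1-\varepsilon$, so the inequality remains true.

Every item now has at most $M+K$ copies. In each class, replace the $\ell$-th lightest packed item by the $\ell$-th lightest candidate, for all $\ell$. This preserves feasibility, the values $v_j$ and the hazards of regular items. The first two parts of the guess are read from the result.

It remains to define $x$ and $y$. For a knapsack of block $k$ with level $H$ and contents $C$, add $1/K$ to $y_{gC}$ for each of the $K$ groups with that block and level.

Suppose that a regular item $j$ lies in the non-special knapsacks $i_1,\dots,i_\ell$, where $0\le\ell\le K$. For each $u\in\mathbb Z_K$, add $1/K$ to the variable of the option $(A(j),G_u)$. Here the $t$-th group of $G_u$ has the block and level of $i_t$, and colour $u+t$. These groups are distinct. Each copy contributes $1/K$ to both sides of (9) for each colour.

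Volatile items in blocks use the corresponding volatile groups, and unpacked ones use the empty option. All constraints hold, and by (11) the objective is at least $(1-\varepsilon)z(S^\circ)$. □

### 4.2. Solving the model

The model has exponentially many variables. We solve it approximately at the price of slightly relaxing (10).

**Lemma 4.2.** *For the guess of Theorem 4.1, a solution of $\mathrm{LP}(1+\varepsilon)$ of value at least $(1-9\varepsilon)z^*$ can be found within the time bound of Theorem 2.1.*

*Proof.* Try all multiples $T$ of $\varepsilon Z$ in $[0,2Z]$. One of them satisfies $(1-9\varepsilon)z^*\le T<(1-8\varepsilon)z^*$. Run the ellipsoid method [10] on the dual of $\mathrm{LP}(1+\varepsilon)$, with the added constraint that its objective is at most $T$.

Let $\lambda_{jg}\ge0$ and $u_k\ge0$ be the multipliers of (9) and (10). The only constraints that cannot be checked directly are

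$$\sum_{j\in C}\lambda_{jg}\le u_k$$

for the configurations $C$ of a regular group $g$ of block $k$. We can maximise the left side to within a factor $1+\varepsilon$ by the usual profit scaling for the knapsack problem. The dynamic program stores the minimum weight for each scaled profit and each exact hazard. Its table is small enough because hazards are multiples of $\varepsilon/(nV)$ and at most $L+1$.

Suppose that this procedure finds no violated constraint. Multiplying every $u_k$ by $1+\varepsilon$ then gives a feasible dual solution of $\mathrm{LP}(1)$ with value at most $T$, contradicting Theorem 4.1.

Thus a violated constraint is always found, and the ellipsoid method ends with polynomially many constraints that certify infeasibility. By duality, the primal restricted to the corresponding configurations has value greater than $T$. We solve that restricted program. □

### 4.3. Rounding the model

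Constraints (7) and (8) must hold exactly. The error in the other constraints must not depend on the number $M$ of special knapsacks, since $M$ exceeds the size of the smallest block. The following lemma meets both requirements.

**Lemma 4.3.** *Let $x\ge0$ satisfy (6) and a system of "$\le$" constraints with nonnegative coefficients. Call $q$ of these constraints hard and the others soft. Assume that each variable occurs in at most $D$ soft constraints, and that each item satisfies one of the following:*

*(a) all its options have the same coefficients in the hard constraints;*

*(b) its options have values in $[0,\gamma Z]$, and it has an empty option that occurs in no inequality.*

*Then we can select one option per item in polynomial time, losing at most $2q\gamma Z$ in value. The selection satisfies all hard constraints, and it satisfies each soft constraint after at most $4D$ items are ignored.*

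*Proof.* Move to an optimal vertex and fix all integral variables. If a soft constraint contains at most $4D$ fractional variables, discard it and repeat. Whatever happens later, that constraint holds once the items owning those variables are ignored.

Suppose that no soft constraint can be discarded, and let $f$ be the number of fractional variables. At most $f/4$ soft constraints remain. At most $f/2$ items are undecided, since each has at least two fractional variables. At a vertex we therefore have $f\le f/2+f/4+q$. Hence $f\le4q$, and at most $2q$ items are undecided.

Give the empty option to the undecided items that do not satisfy (a). This preserves all inequalities and loses at most $2q\gamma Z$. The hard constraints now hold for any choice of the remaining options. Remove them and resume the procedure with $q=0$. It can now stop only when $f=0$. □

Given a solution of $\mathrm{LP}(1+\varepsilon)$, write $Y_g=\sum_Cy_{gC}$. Once options have been selected, let $J_g$ be the set of items whose option contains $g$. A *bin* of group $g$ is a subset of $J_g$ of weight at most $c_g$.

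**Lemma 4.4.** *From a solution of $\mathrm{LP}(1+\varepsilon)$, we can select one option per item so that (7) and (8) hold and the objective falls by at most $2\varepsilon Z$. Moreover, for a constant $C_1$ chosen independently of $N$:*

- *for each regular group $g$ of block $k$, we can partition $J_g$ into at most $(1+2\varepsilon)Y_g+\varepsilon N_k/\Gamma+C_1$ bins of hazard at most $H_g+\varepsilon$;*
- *each volatile group has $|J_g|\le Y_g+C_1$.*

*Proof.* We describe each group by a constant number of soft constraints, apply Lemma 4.3, and then construct the bins.

*Soft constraints.* Fix a regular group $g$ of block $k$. Make (9) an equality by removing items from configurations, splitting at most one configuration per item. Let $\xi_j\le1$ be the common value of its two sides, and ignore items with $\xi_j=0$.

An item is *small* if $w_j\le\varepsilon c_g$ and $h_j\le\varepsilon^2$, and *large* otherwise. A configuration has at most $t=(L+2)/\varepsilon^2$ large items. Divide the large items into $\kappa=(L+1)t/\varepsilon+1$ lists according to $\lfloor h_jt/\varepsilon\rfloor$. Sort each list by nonincreasing weight.

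Cut each list into consecutive *buckets*, closing a bucket $\beta$ as soon as its mass $\xi(\beta)=\sum_{j\in\beta}\xi_j$ reaches

$$\mu=\frac{\varepsilon N_k}{\kappa\Gamma}.$$

Every bucket has mass less than $\mu+1$. Every bucket except the last of its list has mass at least $\mu$. Since $Y_g\le2N_k$, there are at most $\kappa+2t\kappa\Gamma/\varepsilon$ buckets.

The *type* $\tau$ of a configuration records its number of items from each bucket. The number of types is bounded by a constant independent of $N$. Let $Y_\tau$ be the sum of $y_{gC}$ over configurations of type $\tau$. Among those with $y_{gC}>0$, let $c_\tau$ be the largest total weight of small items, and $H_\tau$ the largest total hazard of small items.

We give each item a *label* in $g$. A large item is labelled by its bucket. A small item $j$ is labelled fractionally by types, with type $\tau$ receiving the fraction $\xi_j^{-1}\sum_{C\ni j,\ C\text{ of type }\tau}y_{gC}$. Refine every option by specifying a label in each of its regular groups, and split its variable according to the product of these fractions. The refined solution satisfies the following soft constraints:

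$$\text{number of items labelled }\beta\ \le\ \xi(\beta), \tag{12}$$

$$\text{weight labelled }\tau\ \le\ Y_\tau c_\tau,\qquad\text{hazard labelled }\tau\ \le\ Y_\tau H_\tau. \tag{13}$$

For a volatile group, the only soft constraint is that at most $Y_g$ items use it.

*Selection.* Apply Lemma 4.3 with $D=2K$, taking (7) and (8) as the $q\le Q$ hard constraints. Candidates satisfy (a), and cheap items satisfy (b). The loss is at most $2Q\gamma Z=2\varepsilon Z$. The claim for volatile groups follows.

*Large items.* Return to the regular group $g$. Give each ignored item its own bin. There are at most $8K$ such items per soft constraint, and the remaining items satisfy (12) and (13). In particular, at most $\lceil\mu\rceil$ items remain in each bucket. Give each item in the first bucket of a list its own bin as well.

Open $\lceil Y_\tau\rceil$ bins for each type $\tau$. For every occurrence of a bucket in $\tau$, each of these bins receives a slot for one item of the next bucket in the same list. A bucket that is not last in its list creates an integral number of slots, at least $\mu$. Hence all remaining large items find a slot.

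Compare one of these bins with any configuration of its type. Its large items weigh no more than those of the configuration. Their hazard is greater by at most $t\cdot\varepsilon/t=\varepsilon$. Applying this to the configurations attaining $c_\tau$ and $H_\tau$ shows that the bin can accept additional weight $c_\tau$ and additional hazard $H_\tau$.

*Small items.* By (13), the items labelled $\tau$ can be spread fractionally over the $\lceil Y_\tau\rceil$ bins within these two allowances. A vertex of this assignment polytope splits at most $2\lceil Y_\tau\rceil$ items. Remove the split items and pack them into new bins, $1/\varepsilon$ at a time. Each new bin has weight at most $c_g$ and hazard at most $\varepsilon$.

Apart from the bins of ignored items, we have used at most

$$(1+2\varepsilon)\sum_\tau\lceil Y_\tau\rceil+1+\kappa(\mu+1)$$

bins. Since $\kappa\mu=\varepsilon N_k/\Gamma$, this gives the stated bound. □

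### 4.4. Shuffling

The bins of Lemma 4.4 may overlap heavily with each other and with the special knapsacks, so their true value may be far below (5). We repair this by cutting bins into pieces and exchanging the pieces.

Fix an integer constant $1/\delta\ge2Ke^{L+2}/\varepsilon$. Let $\nu=2(L+2)/\delta+1$, and let $s$ be the least prime greater than $\max\{\nu,\delta^{-2}\}$.

**Lemma 4.5.** *Suppose that $J_g$ is partitioned into bins of hazard at most $H_g+\varepsilon$. We can partition $J_g$ into $\delta$-pieces and construct $s^2$ packings of these pieces into bins, such that:*

*(i) every bin has hazard at most $H_g+2\varepsilon$;*

*(ii) each packing uses at most $C_2$ additional bins, for a constant $C_2$ chosen independently of $N$;*

*(iii) any two distinct pieces share a bin in at most a fraction $1/s$ of the packings.*

*Proof.* By Lemma 3.2, cut each bin into $\nu$ pieces, some possibly empty. Number their *positions* $a=1,\dots,\nu$. The *signature* of the bin lists the hazards of these pieces, each rounded up to a multiple of $\varepsilon/\nu$. The entries of a signature sum to at most $H_g+2\varepsilon$. The number of signatures is bounded by a constant independent of $N$.

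Treat each signature separately. Add fewer than $s$ bins of empty pieces, so that the number of bins is divisible by $s$. For each position $a$, sort the pieces in that position by nonincreasing weight. Write them row by row in a table whose columns are indexed by $\mathbb Z_s$.

Each pair $(u,u')\in\mathbb Z_s^2$ defines a packing. A piece in the first row of its table receives a new bin. Any other piece, in column $\ell$ of the table for position $a$, takes the original place of the piece in the preceding row and in column

$$\ell+u+au'\pmod s.$$

Each place receives at most one piece, no heavier than its former occupant. Thus capacities are respected. The hazard of that piece is at most the corresponding entry of the signature, which proves (i). We add at most $s+\nu s$ bins per signature, which proves (ii).

Two pieces can meet only if they have the same signature, different positions $a\ne a'$, and neither is in a first row. For uniform $(u,u')$, the shifts $u+au'$ and $u+a'u'$ are independent and uniform, because $s>\nu$ is prime. The first shift determines the bin of the first piece. At most one value of the second shift sends the second piece there. This proves (iii). □

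After the shuffle, the companions of an item outside its own piece form a sparse random set. The next lemma shows that such a set is nearly independent of *any* fixed event. The estimate does not depend on how many knapsacks that event involves.

**Lemma 4.6.** *Let $E$ be an event determined by independent explosions. Let $R$ be a random item set, independent of the explosions, that contains each item with probability at most $1/s$. For a fixed value of $R$, let $W_R$ be the event that all its items are safe. Then*

$$\mathbb E_R\big|\mathbb P[E\cap W_R]-\mathbb P[E]\,\mathbb P[W_R]\big|\le s^{-1/2}.$$

*Proof.* Omit the items that never explode. Let $\chi_j$ be the explosion indicator of $j$, normalised to mean zero and variance one. The products $\chi_T=\prod_{j\in T}\chi_j$ form an orthonormal basis. Write $\mathbf 1_E=\sum_Ta_T\chi_T$, so that $\sum_Ta_T^2\le1$.

The expansion of $\mathbf 1_{W_R}$ involves only subsets of $R$. By the Cauchy–Schwarz inequality, the squared covariance of the two indicators is at most $\sum_{\emptyset\ne T\subseteq R}a_T^2$. Each nonempty $T$ is contained in $R$ with probability at most $1/s$, so this sum has expectation at most $1/s$. Jensen's inequality completes the proof. □

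We can now choose the shuffles deterministically. Fill the special knapsacks according to the guess and the selected options, and give each item of a volatile group its own bin. We evaluate a collection of knapsacks and bins by (1), treating bins as knapsacks.

**Theorem 4.7.** *Let $\hat z$ be the objective value (5) of the selected options. We can choose one packing from Lemma 4.5 for each regular group so that the special knapsacks and all the bins together have value at least $(1-3\varepsilon)\hat z$.*

*Proof.* Process the regular groups one at a time. For a regular item $j$, let $(A,G_j)$ be its option. Let $\rho_j$ be the probability that $j$ is saved by a special knapsack or by a bin of a processed group, given that $j$ is safe. Define $\alpha_{jg}=e^{-H_g-2\varepsilon}/\pi_j$ and

$$\Phi=\sum_{j\text{ volatile, packed}}v_j\ +\sum_{j\text{ regular}}v_j\Big(\rho_j\oplus\bigoplus_{g\in G_j\text{ unprocessed}}\alpha_{jg}\Big).$$

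An item lies in at most $M+K$ sets, so $\Phi$ can be computed by inclusion–exclusion.

Initially, (8) and (F2) give $\rho_j\ge F(A)/\pi_j$. By (F3), the initial potential satisfies $\Phi_0\ge e^{-2\varepsilon}\hat z$. When all groups have been processed, $\Phi$ is the true value.

To process $g$, choose the packing that maximises the new potential. We bound the loss by averaging over the $s^2$ packings. Only the terms of items in $J_g$ change.

Fix $j\in J_g$ and condition on $j$ being safe. Let $E$ be the event that $j$ is saved neither by a special knapsack nor by a previously processed bin. Let $W$ be the event that its new bin survives. The term of $j$ changes by

$$v_j\lambda_j\big(\mathbb P[E\cap W]-\alpha_{jg}\mathbb P[E]\big), \tag{14}$$

where $\lambda_j\in[0,1]$ is the product of $1-\alpha_{jg'}$ over the later groups $g'\in G_j$. Neither $E$ nor $\lambda_j$ depends on the packing chosen for $g$.

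Let $R$ be the new bin of $j$ with the piece containing $j$ removed. The other items of that piece have total hazard at most $\delta$. Together with Lemma 4.5(i), this gives

$$\mathbb P[E\cap W]\ge\mathbb P[E\cap W_R]-\delta,\qquad\mathbb P[W_R]\ge e^{-(H_g+2\varepsilon-h_j)}=\alpha_{jg}.$$

By Lemma 4.5(iii), Lemma 4.6 applies to $R$. The average of (14) is therefore at least $-v_j(\delta+s^{-1/2})\ge-2\delta v_j$.

Each item belongs to at most $K$ groups. A regular item with $G_j\ne\emptyset$ contributes at least $e^{-L-2}v_j$ to $\Phi_0$. Hence the total loss is at most $2\delta Ke^{L+2}\Phi_0\le\varepsilon\Phi_0$. The final value is at least $(1-\varepsilon)e^{-2\varepsilon}\hat z\ge(1-3\varepsilon)\hat z$. □

### 4.5. The complete algorithm

By (10) and Lemmas 4.4 and 4.5, the groups of block $k$ use at most

$$(1+2\varepsilon)(1+\varepsilon)N_k+\varepsilon N_k+C_0$$

bins, where $C_0=(\Gamma+1)(C_1+C_2)$. The constant $C_0$ was obtained without reference to $N$, $M$, $Q$, $\gamma$ or $V$. We may therefore set $N=\lceil C_0/\varepsilon\rceil$. Block $k$ then has at most $(1+6\varepsilon)N_k$ bins.

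To remove the excess, order all special knapsacks and bins. The *credit* of each is the expected profit of the items for which it is the first surviving set containing them. Credits can be computed by inclusion–exclusion, and they sum to the total value. After any deletion of bins, the value is at least the sum of the remaining credits. Algorithm 1 collects all the steps.

**Algorithm 1.** Approximation scheme for the TB-MKP.

1. Form the special knapsacks and the blocks.
2. For each estimate $Z$, round the data and find the candidates. Then, for each guess and each target $T$:
   - Solve $\mathrm{LP}(1+\varepsilon)$ as in Lemma 4.2, skipping this trial if the procedure fails.
   - Select options and form bins as in Lemma 4.4.
   - Shuffle the regular groups as in Theorem 4.7.
   - In each block $k$, assign the $N_k$ bins of largest credit, or all bins if there are fewer, to its knapsacks.
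3. Return the best solution found.

*Proof of Theorem 2.1.* Every solution produced respects the capacities. An item with option $(A,G)$ has at most $|A|+|G|\le b_j$ copies.

For the correct trial, Lemma 4.2 gives value at least $(1-9\varepsilon)z^*$. Lemma 4.4 leaves at least $(1-11\varepsilon)z^*$, and Theorem 4.7 leaves at least $(1-14\varepsilon)z^*$. The final selection keeps a fraction at least $1/(1+6\varepsilon)$ of the credit. The result has value at least $(1-20\varepsilon)z^*$, and restoring the original data cannot decrease it.

The number of trials is a constant times $O(\log n)$. In each trial, the number of refined options is at most a constant times $nm$. Each evaluation, including those in step 3, has a constant number of inclusion–exclusion terms per item. Every step therefore takes time bounded by a constant times a polynomial whose degree does not depend on $\varepsilon$. □

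## 5. Consequences

### 5.1. Pooled testing

In the model of Finster et al. [6], people have given utilities and are healthy independently with given probabilities. A planner chooses in advance $B$ pools of at most $G$ people each. Tests are exact, and the welfare is the expected total utility of the people in at least one negative pool.

**Corollary 5.1.** *This problem has a deterministic EPTAS, both with overlapping pools and with disjoint pools. The numbers $B$ and $G$ are part of the input.*

*Proof.* Delete people whose utility or probability of being healthy is zero. If $B\ge n$, testing everyone separately is optimal. Otherwise apply Theorem 2.1 with $m=B$, $w_j=1$ and $c_i=G$. Take $b_j=B$ for overlapping pools and $b_j=1$ for disjoint pools. □

By the hardness results in [6], neither scheme can be made fully polynomial unless $\mathcal P=\mathcal{NP}$.

**Observation.** Theorem 2.1 also gives a PTAS for the problem of [17] with identical handlers, where there are no capacities and every item must be packed once. For $m\le1/\varepsilon$, use the scheme of [17]. Otherwise, apply Theorem 2.1 to $m-1$ handlers and give the unpacked items to the last one. Giving up one handler loses at most a fraction $1/m$ of the optimum.

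### 5.2. Fixed charges

Suppose that using knapsack $i$ costs $f_i\ge0$. Let $f(S)$ be the total charge of the nonempty knapsacks of $S$. We now regard $z(S)$ as revenue and maximise $z(S)-f(S)$.

With one knapsack and no explosions, deciding whether the optimum is positive is the decision version of the 0–1 Knapsack Problem. Thus no multiplicative approximation exists unless $\mathcal P=\mathcal{NP}$. The error can, however, be made an arbitrarily small fraction of the revenue.

**Theorem 5.2.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm finds a solution $S$ such that, for every solution $S'$,*

$$z(S)-f(S)\ge(1-\varepsilon)z(S')-f(S').$$

*Proof.* We construct polynomially many sets of knapsacks and apply Theorem 2.1 to each. We return the best solution found, or the empty solution if it is better.

Fix $S'$. We may assume $f(S')\le z(S')$, since otherwise the empty solution suffices. Guess $U$ with $f(S')\le U\le2f(S')$. It can be taken to be the largest charge paid by $S'$ times one of $O(\log m)$ powers of two. If $U=0$, select all free knapsacks.

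Otherwise, select all knapsacks of charge at most $\varepsilon U/m$. Divide those with charges in $(\varepsilon U/m,U]$ into $\ell=O(\varepsilon^{-1}\log(m/\varepsilon))$ ranges $(\phi_a,(1+\varepsilon)\phi_a]$. If $S'$ uses $u_a$ knapsacks in range $a$, guess the integer

$$d_a=\Big\lceil\frac{u_a\phi_a\ell}{\varepsilon U}\Big\rceil.$$

These integers sum to at most $\ell/\varepsilon+\ell$. As in the enumeration of [3], there are at most $2^{\ell/\varepsilon+2\ell}$ possibilities, which is polynomial for fixed $\varepsilon$.

In range $a$, select the $\lfloor d_a\varepsilon U/(\ell\phi_a)\rfloor\ge u_a$ knapsacks of largest capacity, or all of them if there are fewer. The selected knapsacks can accommodate $S'$. Their total charge is at most

$$\varepsilon U+(1+\varepsilon)\big(f(S')+\varepsilon U\big)\le f(S')+7\varepsilon z(S').$$

Theorem 2.1 now gives net profit at least $(1-8\varepsilon)z(S')-f(S')$. Rescaling $\varepsilon$ completes the proof. □

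### 5.3. Quality of the upper bound

Section 3.1 showed that $\bar z$ can considerably overestimate a given solution. For many identical knapsacks, its maximum is nevertheless close to the true optimum.

**Theorem 5.3.** *For every $\varepsilon>0$ there is $m(\varepsilon)$ such that every instance with at least $m(\varepsilon)$ knapsacks, all of the same capacity, satisfies*

$$(1-\varepsilon)\max_S\bar z(S)\le z^*\le\max_S\bar z(S).$$

*Proof.* The second inequality is Theorem 3.1. For the first, let $m\ge N$. Use one block containing all $m$ knapsacks, with no special knapsacks, no rounding of the data and no deletion of items.

Apply Lemma 3.3 to a maximiser of $\bar z$, and remove redundant copies of volatile items. Assign levels, truncate to $K$ copies and distribute colours as in Theorem 4.1. By (F3), this gives a solution of $\mathrm{LP}(1)$ of value at least $(1-3\varepsilon)\max_S\bar z(S)$.

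There are no hard constraints, so the selection in Lemma 4.4 loses nothing. Theorem 4.7 and the deletion of excess bins give a solution of value at least $(1-12\varepsilon)\max_S\bar z(S)$. Rescale $\varepsilon$. □

## 6. Conclusions

The TB-MKP has an EPTAS and, unless $\mathcal P=\mathcal{NP}$, no FPTAS. In this sense, adding time-bombs and replication leaves the approximability of the MKP unchanged. The reason is that, outside a constant number of knapsacks, almost all the loss due to correlation can be removed by exchanging pieces between bins.

The function $\varphi(\varepsilon)$ in our scheme is very large, and we make no claim of practical efficiency. Reducing it is a natural next step. Our proofs also use two assumptions that would be interesting to relax: different items explode independently, and an item's explosion probability does not depend on the knapsack that holds it.
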